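# Selfish Mining under Static Rewards via Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahrani, Neuder and Weinberg computed the revenue of β-cutoff selfish mining under *static* rewards, where the value of a block is random and its distribution depends only on the time since its parent. Their answer is an infinite series. It is built from the stationary distribution of a Markov chain and, for each state, a sum of Erlang integrals over paths.

We give a simpler proof that uses neither ingredient. It rests on one symmetry: a period in which the attacker leads by at least two blocks has the same distribution when played backwards with the attacker and the honest miners exchanged. The proof covers every attacker with less than half of the hashrate, every cutoff, every tie-breaking rate and every nonnegative static reward. It also sums the series in closed form. The series measures revenue per block found, and multiplying by the block rate gives revenue per unit of time.

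**Keywords:** Proof-of-Work, selfish mining, time reversal

## 1 Introduction

A Proof-of-Work miner can profit by keeping blocks secret and releasing them later to displace honest blocks [4]. When all blocks pay the same amount, the profit can be found by counting blocks. When fees accrue at a constant rate, it can be found by asking who collects each fee [3]. For other rewards, the spacing of individual blocks matters.

**Example 1 (Full blocks).** Suppose a block found $t$ time units after its parent pays $\min(t,1)$, because it fills up after one unit. Call $t$ the *age* of the block. Two blocks of ages $1$ and $1$ pay $2$, while two blocks of ages $0.1$ and $1.9$ pay $1.1$. The number of blocks and the total time are the same.

We therefore need to know the ages of the blocks on a private chain. These are not typical gaps between attacker blocks, since a long gap tends to end the attack. The bias turns out to have a simple form.

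**Example 2 (A private chain keeps the honest pace).** A selfish miner with a quarter of the hashrate waits three times as long for a block, on average, as the honest network does. Now keep only the blocks that this miner finds while leading by at least two. In the long run, their ages are distributed exactly like the gaps between *honest* blocks (Lemma 8).

This observation replaces the state-by-state calculation in the existing analysis.

### 1.1 Related work

Eyal and Sirer [4] analyzed selfish mining under block rewards, and Carlsten et al. [3] introduced β-cutoff strategies under linear fees. The model and the series that we study are due to Bahrani, Neuder and Weinberg [1, Section 4.2], and theirs is the only earlier proof we know for general static rewards. They solve an infinite Markov chain and enumerate the paths on which the attacker collects the rewards of each state. They then integrate along each path and weight the states so that nothing is counted twice. The resulting series is summed separately for each reward function.

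The closest work in method is by Grunspan and Pérez-Marco. They introduced the analysis of selfish mining by independent attack cycles [5] and encoded the cycles as Dyck words [6]. We use both ideas. They also reverse a Dyck word to find the number of honest blocks that end a cycle [7, Lemmas 3.13 and 6.4], which is an untimed precursor of our Lemma 8. Rewards in these papers do not depend on block ages.

Time reversal is classical in queueing. Reich [9] used it to prove Burke's theorem [2] on departures from an M/M/1 queue, and what we call a run is a busy period of that queue. Our contribution is to apply the reversal to block times, where it evaluates an arbitrary static reward over a whole private chain. Nonlinear rewards of this kind also arise in recent work on mining gaps [8].

### 1.2 Summary of results

**We prove the reward formula of [1] by reversing a single run and considering two cases.** For hashrate $\alpha<1/2$ and any nonnegative static reward, Theorem 10 shows that the attacker's long-run reward per block found is

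$$
f_0p_0+f_1p_1+\alpha\sum_{i\ge2}f_ip_{i-1},
$$

with the $p_i$ and $f_i$ of [1]. The same two cases give the orphan rate. The only outside tools are basic properties of the Poisson process, Wald's identity and the renewal reward theorem.

**The proof gives a closed form.** After the first withheld block, the reward function matters only through three expectations. An infinite sum over states appears only in the last step, where we check that the closed form equals the series.

Section 2 gives the model, Section 3 proves the symmetry, and Section 4 proves the theorem. Section 5 applies it to the three-source reward of [1].

## 2 Preliminaries and model

### 2.1 The mining game with static rewards

**Blocks.** Blocks are found according to a Poisson process of rate $\mu>0$. Independently, each belongs to the attacker (A) with probability $\alpha\in(0,1/2)$ and to the honest miners (H) otherwise. Honest blocks thus form a Poisson process of rate $(1-\alpha)\mu$. Honest miners extend the longest public chain and publish at once. A block is *canonical* if it lies on the eventual longest chain and *orphaned* otherwise. Only canonical blocks are paid.

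**Definition 3 (Static rewards).** Rewards are *static* if there are distribution functions $F_t$, measurable in $t$, with the following property. Given the arrivals and tie-breaks so far and the rewards of earlier attacker blocks, a new attacker block of age $t$ has a reward $R(t)$ with distribution $F_t$. Future arrivals and tie-breaks are independent of this history and of the new reward. We write $g(t)=\mathbb E[R(t)]$.

**Definition 4 (β-cutoff strategy [1, 3]).** Fix a cutoff $\beta\in[0,\infty]$ and a tie-breaking rate $\gamma\in[0,1]$. The game starts in State 0, with a genesis block at time $0$.

- In **State 0**, everyone mines on the public tip. An attacker block worth at most $\beta$ is withheld, leading to State 1. Any other block is published, and the state remains 0.
- In **State $i\ge1$**, the attacker leads by $i$ blocks and mines on its own latest block. An attacker block is withheld and leads to State $i+1$. An honest block leads to State $i-1$ if $i\ge3$. If $i\le2$, an honest block makes the attacker publish, which produces a tie (State $0'$) when $i=1$ and a win (State $0''$) when $i=2$.
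- In **States $0'$ and $0''$**, the next block is published at once and the state returns to 0. This block extends the attacker's branch, except that an honest block in State $0'$ does so only with probability $\gamma$.

### 2.2 Notes on model

**Scope.** Definition 4 is the strategy described by the Markov chain of [1], whose stationary distribution also requires $\alpha<1/2$. As in the reward integrals of [1], rewards are nonnegative. We allow infinite expectations, with $0\cdot\infty=0$, and we assume no continuity or monotonicity. Signed rewards with finite expectations are covered by treating positive and negative payments separately, with the withholding decisions held fixed.

**Difficulty adjustment.** If a fraction $\lambda$ of all blocks is orphaned, difficulty adjustment sets $\mu=1/(1-\lambda)$. We prove the theorem for every $\mu$, and so in particular for this one. Appendix A shows that the adjusted rate exists and is unique.

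**Units.** The series is described in [1] as a reward per unit of time. This is correct when the unit is the mean time between blocks found, orphans included. When the unit is the mean time between canonical blocks, the series must be divided by $1-\lambda$. We state both rates, and Appendix B illustrates the difference.

### 2.3 Two standard tools

Both tools can be found in [10, Chapter 3].

**Wald's identity.** Let $Z_1,Z_2,\ldots$ be identically distributed, and let $K$ be a random count such that $\{K\ge k\}$ is independent of $Z_k$ for each $k$. Suppose that the $Z_k$ are nonnegative, or that they are bounded and $\mathbb E K<\infty$. Then $\mathbb E\sum_{k\le K}Z_k=\mathbb E K\cdot\mathbb E Z_1$.

**Renewal reward theorem.** Suppose a process splits into i.i.d. cycles, each with a positive length of finite mean and with nonnegative payments. Then the total payment divided by the elapsed length converges to the mean payment of a cycle divided by its mean length. This holds almost surely and for expectations, and we use "long-run" in both senses. The case of an infinite mean payment follows by truncation.

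## 3 Runs: properties and examples

Throughout, $X,X_1,X_2,\ldots$ are exponential with rate $\mu$, and $Y$ is exponential with rate $(1-\alpha)\mu$. All are independent. Thus $X$ is the wait for any block and $Y$ is the wait for an honest block. Put

$$
m_k=\mathbb E\,g(X_1+\dots+X_k),\qquad m_*=\mathbb E\,g(Y),\qquad \nu=\frac{1-\alpha}{1-2\alpha}.
$$

**Definition 5 (Run).** A *run* begins with an attacker block that moves the game from State 1 to State 2. It ends with the honest block that next moves the game to State $0''$. Counting both of these, it has equally many attacker and honest blocks, say $N$ of each.

**Lemma 6 (Size of a run).** $\mathbb E N=\nu$.

*Proof.* After its first block, the run lasts $\tau=2N-1$ further blocks. This is the time taken by a $\pm1$ random walk with drift $-(1-2\alpha)$ to fall one step below its start. Wald's identity gives $(1-2\alpha)\,\mathbb E\min(\tau,n)\le1$ for every $n$, so $\mathbb E\tau<\infty$. Applying it to $\tau$ then gives $\mathbb E\tau=1/(1-2\alpha)$. ∎

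The *mirror image* of a run is obtained by reversing time and exchanging A with H.

**Example 7 (A mirror image).** The run AAAHHAHH might have attacker blocks at times $0,1,3,7$ and honest blocks at times $4,6,10,12$. The attacker's gaps are $1,2,4$, and $5$ units remain after its last block. The mirror image is the run AAHAAHHH, with honest blocks at times $5,9,11,12$. Its honest miners wait $5,4,2,1$.

**Lemma 8 (Reversal).** Let a run have attacker blocks at times $0=a_1<\dots<a_N$ and end at time $T$. Then $T-a_N$ is distributed as $Y$, and

$$
\mathbb E\sum_{k=2}^{N}g(a_k-a_{k-1})=(\nu-1)\,m_*.
$$

*Proof.* A word with $n$ letters A and $n$ letters H describes a run exactly when every nonempty proper prefix has more A's than H's. Equivalently, every nonempty proper suffix has more H's than A's. Mirroring therefore permutes these words. They all have probability $\alpha^{n-1}(1-\alpha)^n$, and given the word, the waits between consecutive blocks are i.i.d. Hence a run and its mirror image have the same distribution.

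Let $Y_1,Y_2,\ldots$ be the successive waits for honest blocks from time $0$, continuing past the end of the run. Each is distributed as $Y$. The honest blocks of the mirror image occur at times $T-a_N<\dots<T-a_1$, so

$$
(T-a_N,\ a_N-a_{N-1},\ \ldots,\ a_2-a_1)\ \overset{d}{=}\ (Y_1,\ Y_2,\ \ldots,\ Y_N).
$$

The first coordinate gives the first claim. For $k\ge2$, whether $N\ge k$ is known when the $(k-1)$st honest block arrives, so this event is independent of $Y_k$. Wald's identity gives $\mathbb E\sum_{k=2}^N g(Y_k)=(\mathbb E N-1)\,m_*$, and Lemma 6 finishes the proof. ∎

## 4 Selfish mining with static rewards

### 4.1 The terms of the series

Let

$$
h=\alpha\Pr[R(X)\le\beta],\qquad \theta=(1-\alpha)^2(1-\gamma),\qquad \rho=\frac{\alpha}{1-\alpha}.
$$

Here $h$ is the probability that a block found in State 0 is withheld, and $\theta$ is the probability that such a withheld block is orphaned. Note that $1/(1-\rho)=\nu$.

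**Definition 9 (The quantities $p_i$ and $f_i$ of [1]).**

$$
p_0=\frac1{1+h(1+\nu)},\qquad p_i=h\rho^{i-1}p_0\quad(i\ge1),
$$

$$
f_0=\alpha\,\mathbb E\big[R(X)\mathbf 1_{R(X)>\beta}\big]+\alpha(1-\theta)\,\mathbb E\big[R(X)\mathbf 1_{R(X)\le\beta}\big],
$$

$$
f_i=\sum_{k=1}^{i}\alpha(1-\alpha)^{k-1}m_k\quad(i\ge2),\qquad f_1=f_2.
$$

These are the expressions of [1] in shorter notation. The $m_k$ are its Erlang integrals, and $1-\theta=\alpha+(1-\alpha)(\alpha+\gamma(1-\alpha))$ combines two of its three cases for $f_0$. In [1], the $p_i$ are stationary probabilities and the $f_i$ are per-state rewards. Our proof relies on neither interpretation.

### 4.2 Expected attacker rewards

**Theorem 10.** Let $0<\alpha<1/2$, $\beta\in[0,\infty]$, $\gamma\in[0,1]$ and $\mu>0$, and let rewards be nonnegative and static. Put

$$
W=\alpha\big(\alpha m_1+(1-\alpha)m_2+\nu m_*\big).
$$

The long-run reward of the β-cutoff attacker per block found is

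$$
\Gamma=\frac{f_0+hW}{1+h(1+\nu)}=f_0p_0+f_1p_1+\alpha\sum_{i=2}^{\infty}f_ip_{i-1}.
$$

The long-run fraction of orphaned blocks is $\lambda=(1-\alpha)\nu p_1$. The long-run reward per unit of time is $\mu\Gamma$, which equals $\Gamma/(1-\lambda)$ after difficulty adjustment.

*Proof.* End a cycle whenever a block leaves the game in State 0. That block is the tip on which everyone then mines, so by Definition 3 the cycles are i.i.d.

The first block of a cycle has age distributed as $X$ and is the attacker's with probability $\alpha$. It is orphaned exactly when it is withheld and the next two blocks are honest, with the second extending the first. Given that it is withheld, this has probability $\theta$, whatever its reward. The first block therefore pays the attacker $f_0$ in expectation.

The cycle continues only if this block is withheld, which has probability $h$. Condition on that event. There are two cases.

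*The second block is honest (probability $1-\alpha$).* A third block breaks the tie and ends the cycle, leaving one orphan. With probability $\alpha$ the third block is the attacker's. It then extends the first block, so its age is distributed as $X_1+X_2$. The expected further reward is $\alpha m_2$.

*The second block is the attacker's (probability $\alpha$).* The rest of the cycle is a run followed by one closing block. The $N$ honest blocks of the run are orphaned. Each new attacker block is canonical and extends the previous attacker block. In expectation, the first block of the run pays $m_1$, and by Lemma 8 the rest of the run pays $(\nu-1)m_*$.

The closing block is the attacker's with probability $\alpha$. Its age is then $T-a_N$ plus a fresh wait, which by Lemma 8 is distributed as $Y+X$. Conditioning the wait for an honest block on who finds the next block gives $m_*=(1-\alpha)m_1+\alpha\,\mathbb E g(X+Y)$. The expected further reward is therefore

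$$
m_1+(\nu-1)m_*+\alpha\,\mathbb E g(X+Y)=\alpha m_1+\nu m_*.
$$

Averaging the two cases and using $(1-2\alpha)\nu=1-\alpha$, we obtain the following means per cycle:

$$
\begin{aligned}
\text{attacker reward:}\quad& f_0+h\big[(1-\alpha)\alpha m_2+\alpha(\alpha m_1+\nu m_*)\big]=f_0+hW,\\
\text{blocks found:}\quad& 1+h\big[2(1-\alpha)+\alpha(2\nu+1)\big]=1+h(1+\nu),\\
\text{blocks orphaned:}\quad& h\big[(1-\alpha)+\alpha\nu\big]=h(1-\alpha)\nu .
\end{aligned}
$$

By Wald's identity, the mean duration of a cycle is $(1+h(1+\nu))/\mu$. The renewal reward theorem now gives the closed form for $\Gamma$, the orphan fraction $\lambda$ and the rate $\mu\Gamma$.

It remains to match the series, which equals $p_0(f_0+hS)$ with $S=f_1+\alpha\sum_{i\ge2}\rho^{i-2}f_i$. Within this sum, $m_k$ occurs in the terms with $i\ge\max(k,2)$. All terms are nonnegative and $\sum_{i\ge j}\rho^{i-2}=\nu\rho^{j-2}$, so

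$$
S=(\alpha+\alpha^2\nu)\,m_1+\alpha(1-\alpha)\,m_2+\alpha\nu\sum_{k\ge2}(1-\alpha)\alpha^{k-1}m_k .
$$

The next honest block is the $k$th block found with probability $(1-\alpha)\alpha^{k-1}$, so $m_*=\sum_{k\ge1}(1-\alpha)\alpha^{k-1}m_k$. Since $\alpha+\alpha^2\nu=\alpha^2+\alpha\nu(1-\alpha)$, we get $S=W$. ∎

## 5 Selfish mining with three reward sources

The main application in [1] combines a block reward $C\ge0$, fees accruing at unit rate, and a bonus $B\ge0$ paid with probability $q$. Thus $R(t)=U+t$, where $U$ equals $C+B$ with probability $q$ and $C$ otherwise.

Here $g$ is affine, so $W$ needs only the means of $X$, $X_1+X_2$ and $Y$. These are $1/\mu$, $2/\mu$ and $1/((1-\alpha)\mu)$, which gives

$$
W=\alpha(1+\nu)(C+qB)+\frac{\alpha}{\mu}\left(2-\alpha+\frac1{1-2\alpha}\right).
$$

For finite $\beta$, an attacker block in State 0 is published when its age exceeds $s=\max(\beta-U,0)$. By memorylessness,

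$$
h=\alpha\,\mathbb E\big[1-e^{-\mu s}\big],\qquad
f_0=\alpha(1-\theta)\Big(C+qB+\frac1\mu\Big)+\alpha\theta\,\mathbb E\Big[\Big(U+s+\frac1\mu\Big)e^{-\mu s}\Big].
$$

Each expectation is over the two values of $U$. Substituting into Theorem 10 gives the attacker's reward.

## 6 Conclusion and future work

Under the β-cutoff strategy, the ages of the attacker's blocks within a run are honest waiting times read backwards. This fact yields the reward formula of [1] and its closed form. We close with two directions.

*Other strategies.* Lemma 8 uses the fact that the mirror image of a run is again a run. A strategy that publishes in the middle of a run, in response to a valuable block, may break this symmetry. It would be useful to know which strategies preserve it.

*Risk.* The proof of Lemma 8 identifies the joint distribution of the ages within a run, although we used only expectations. It may therefore help in studying the variance and tails of a selfish miner's income.

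## References

1. M. Bahrani, M. Neuder and S. M. Weinberg. Selfish mining under general stochastic rewards. *AFT 2025*, LIPIcs 354, 20:1–20:23. Full version: arXiv:2502.20360.
2. P. J. Burke. The output of a queuing system. *Operations Research* 4:699–704, 1956.
3. M. Carlsten, H. Kalodner, S. M. Weinberg and A. Narayanan. On the instability of Bitcoin without the block reward. *ACM CCS*, 2016.
4. I. Eyal and E. G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. *Financial Cryptography and Data Security*, 2014.
5. C. Grunspan and R. Pérez-Marco. On profitability of selfish mining. arXiv:1805.08281, 2018.
6. C. Grunspan and R. Pérez-Marco. Selfish mining and Dyck words in Bitcoin and Ethereum networks. *Tokenomics*, 2019. arXiv:1904.07675.
7. C. Grunspan and R. Pérez-Marco. Selfish mining in Ethereum. arXiv:1904.13330, 2019.
8. K.-K. Kim and D. Seo. Mind the gap in the mining game. arXiv:2606.03153, 2026.
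9. E. Reich. Waiting times when queues are in tandem. *Annals of Mathematical Statistics* 28:768–773, 1957.
10. S. M. Ross. *Stochastic Processes*, second edition. Wiley, 1996.

## A The difficulty-adjusted rate

The orphan fraction depends on $\mu$ through $h$, so the condition $\mu=1/(1-\lambda)$ is implicit. The next result is not needed for Theorem 10.

**Proposition 11.** For $\alpha$, $\beta$, $\gamma$ and rewards as in Theorem 10, exactly one $\mu>0$ satisfies $\mu(1-\lambda)=1$.

*Proof.* By Theorem 10, the condition is $\mu\big(1+h(1+\alpha\nu)\big)=1+h(1+\nu)$, or

$$
1-\frac1\mu=\frac h\mu\,\big(1+\nu-\mu(1+\alpha\nu)\big).
$$

Comparing signs confines any solution to the interval $[1,(1+\nu)/(1+\alpha\nu)]$. On this interval, the left side is continuous and increases strictly from zero. The factor $h/\mu=\alpha\int_0^\infty e^{-\mu t}F_t(\beta)\,dt$ is continuous, nonnegative and nonincreasing in $\mu$. The right side therefore has the same three properties, and it vanishes at the right endpoint. The two sides meet exactly once. ∎

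## B Worked example with only block rewards

Take $R\equiv1$ and $\beta=\infty$. Then $h=\alpha$, $f_0=\alpha(1-\theta)$ and $W=\alpha(1+\nu)$, so

$$
\Gamma=\alpha(1-\theta p_0),\qquad \lambda=\alpha(1-\alpha)\nu p_0 .
$$

The series $\Gamma$ never exceeds the honest revenue $\alpha$, so any gain comes from the factor $1/(1-\lambda)$. We have $\Gamma/(1-\lambda)>\alpha$ exactly when $\alpha(1-\alpha)\nu>\theta$, that is, when

$$
\alpha>\frac{1-\gamma}{3-2\gamma}.
$$

This is the profitability threshold of Eyal and Sirer [4].
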